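# Conditioning on Unobserved Bits: Learning Smoothed Markov Random Fields and Bayesian Networks on Arbitrary Graphs under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structure learning for binary graphical models when each variable is flipped independently with its own unknown probability. Such noise destroys conditional independence, and earlier guarantees require either known flip rates or a tree-like graph. We give a statistic of two independent samples that vanishes whenever the *clean* variables are conditionally independent, and that the noise merely rescales. For every positive distribution and almost every external field, it vanishes only in that case.

From this statistic we derive a polynomial-time algorithm, `TWIN`, for bounded-degree Markov random fields whose external fields are slightly perturbed at random. The graph, the order of the interactions and the temperature are otherwise unrestricted. `TWIN` recovers the exact graph on $n$ variables from $\tilde O(n^2)$ samples, which we prove optimal up to logarithmic factors. It also estimates the flip rates that the graph permits one to identify. The same statistic recovers the Markov equivalence class of every smoothed Bayesian network of bounded in-degree in polynomial time.

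## 1 Introduction

Graphical models describe many variables through their conditional independence relations. With clean samples, the graph of a bounded-degree Markov random field (MRF) can be learned efficiently at any temperature (Bresler et al., 2008; Bresler, 2015; Hamilton et al., 2017; Klivans and Meka, 2017). Conditional independence tests also determine a causal graph up to Markov equivalence (Spirtes et al., 2000). However, sensor readings, diagnostic tests and survey answers are misrecorded at rates that vary across variables and are seldom known.

This is a serious obstacle, because conditioning on a noisy copy of a variable does not block the paths through it. Bresler et al. (2008) showed that unknown noise can make a three-vertex model unidentifiable. Goel et al. (2019) learn Ising models when the flip rates are known, and remark that it is unclear how to estimate them. Katiyar et al. (2020) treat unknown rates on trees. To our knowledge, the following question has remained open.

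> *Can the structure of a general binary graphical model be learned efficiently when every variable is corrupted at an unknown rate?*

There are three difficulties. (i) No variable is observed exactly, so nothing can be conditioned on. (ii) A general graph has no cut vertices from which to calibrate the noise, and higher-order interactions leave no parametric form to exploit. (iii) The worst case is impossible, so a positive result must quantify the distance from the ambiguous instances.

We answer the question positively in the smoothed setting.

- **Identification.** For any positive distribution and almost every external field, the noisy law determines every relation $X_i\perp X_j\mid X_A$ through an explicit formula. No degree bound is needed (Theorem 3.1).
- **Markov random fields.** The two-replica invariant neighborhood search (`TWIN`) recovers any bounded-degree graph with probability $1-\delta$ from $\tilde O(n^2/\delta^2)$ samples. Only the $n$ external fields are perturbed (Theorem 4.3). Every algorithm needs $\Omega(n^2/\delta^2)$ samples (Theorem 4.4).
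- **Bayesian networks.** With smoothed probability tables and bounded in-degree, the Markov equivalence class is learnable in polynomial time (Theorem 4.6).

Neither the smoothing nor the symmetry of the flips can simply be dropped (Appendix A.1).

### 1.1 Overview of Techniques

**Conditioning through a second replica.** Let $X,X'$ be independent clean samples, with noisy versions $Y,Y'$. The factor $X_l+X_l'$ is zero unless the replicas agree at $l$. Multiplying by it therefore acts as a signed form of conditioning on $X_l$. The factor is also linear, so $Y_l+Y_l'$ estimates it without bias up to a positive scalar. An unknown positive scalar does not affect whether a moment vanishes.

**Localizing the cancellations.** The signs can cancel by accident. The cancellations are zeros of a multi-affine polynomial in the exponentiated fields, so smoothing avoids them. A union bound over all conditioning sets would cost $n^{O(d)}$ samples at degree $d$. We instead use a confidence region over neighborhoods and flip rates. A false neighborhood can enter this region only if one of constantly many *local* polynomials is small, which gives the optimal exponent.

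| | Unknown noise | Graphs | Model | Recovers | Instances |
|---|---|---|---|---|---|
| Goel et al. (2019) | no | general | Ising | graph | worst case |
| Katiyar et al. (2020) | yes | trees | Ising | tree up to leaf swaps | worst case |
| Zahin et al. (2022) | yes | general | Gaussian | arrangement of biconnected blocks | faithful |
| This paper | yes | general, also directed | binary, any order | graph, or equivalence class | smoothed |

*Table 1: The closest guarantees for structure learning from noisy samples. Our algorithms assume bounded degree or in-degree.*

### 1.2 Related Works

**Undirected models under noise.** The tree case was developed further by Tandon et al. (2021) and Casanellas et al. (2021), and for larger alphabets by Katiyar et al. (2022). Anandkumar and Valluvan (2013) learn latent models of large girth under correlation decay. Katiyar et al. (2020) also state that a leaf of an Ising tree cannot be distinguished from its parent. Their argument matches pairwise correlations. The ambiguity is real when the leaf has no field, but Example 3.2 shows that third moments remove it otherwise.

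**Causal discovery with measurement error.** Existing identification results use linear models (Zhang et al., 2017), knowledge of the noise mechanism (Halpern et al., 2015; Saeed et al., 2020), or one-sided dropout (Dai et al., 2024). Proxy methods adjust for a hidden variable using two proxies of it (Kuroki and Pearl, 2014; Miao et al., 2018). We have one measurement per variable, two-sided errors and an unknown graph.

**Tools.** Sums and differences of replicas are classical in correlation inequalities (Ginibre, 1970). Smoothing the fields follows Kalai et al. (2009) and Chandrasekaran and Klivans (2025). Minimax moment losses are studied by Dikkala et al. (2020), and Lu et al. (2022) use their level sets as confidence regions. We fit clique potentials as in Abbeel et al. (2006).

## 2 Preliminaries

**Notations.** For $x\in\{\pm1\}^n$, let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped, and let $\chi_S(x)=\prod_{l\in S}x_l$. In a graph, $N(i)$ is the neighborhood of $i$, $N[i]=N(i)\cup\{i\}$, and $\partial U$ is the set of vertices outside $U$ with a neighbor in $U$. The positive constants $c,C$ depend only on the parameters $d,\lambda,\alpha,\mu,\sigma$ introduced below and may change between lines. We take $n\ge3$ and $\varepsilon,\delta\in(0,1/2]$.

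### 2.1 Smoothed Markov Random Fields

Let $P_0$ be a strictly positive distribution on $\{\pm1\}^n$. Define
$$\ell_i(x)=\frac12\log\frac{P_0(X_i=1\mid x_{-i})}{P_0(X_i=-1\mid x_{-i})},\qquad I_{ij}(x)=|\ell_i(x)-\ell_i(x^{\oplus j})|.$$
The graph $G$ joins $i$ and $j$ when $I_{ij}$ is not identically zero. By the Hammersley–Clifford theorem, $P_0$ is a product of potentials on the cliques of $G$.

For a field $\theta\in\mathbb R^n$, let $P_\theta(x)\propto P_0(x)e^{\theta\cdot x}$. This distribution has the same graph. In the *smoothed* model, $P_0$ is arbitrary and the $\theta_i$ are drawn once, independently and uniformly from $[-\sigma,\sigma]$, where $0<\sigma\le1$.

### 2.2 Data Generation: Unknown Flip Rates

A sample is produced by drawing $X\sim P_\theta$ and reporting $Y_l=\xi_lX_l$. The signs $\xi_l$ are independent of each other and of $X$, with $\mathbb E\xi_l=\mu_l\in[\mu,1]$ and $\mu>0$. Thus coordinate $l$ is flipped with probability $(1-\mu_l)/2$. An adversary may choose the $\mu_l$ after seeing $\theta$. The learner receives $m$ independent samples of $Y$, the bound $\mu$ and a degree bound $d$.

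### 2.3 Learning Objective

The main goal is to output $G$. We also want the rates $\mu_l$ and a model for the law of $Y$.

A vertex $v$ is *simplicial* if $N(v)$ is a clique. All potentials involving such a vertex can be merged into one potential on the clique $N[v]$, which can absorb the noise at $v$. Every value in $[\mu_v,1]$ is then consistent with some MRF on $G$. We therefore seek the rates of the non-simplicial vertices.

## 3 Algorithm

We first identify conditional independence from the noisy law. We then turn this into a confidence region and select the graph from it.

### 3.1 Identification via Two Replicas

For a random vector $V\in\{\pm1\}^n$ with an independent copy $V'$, write $V_l^\pm=(V_l\pm V_l')/2$. For distinct $i,j\notin A$, define
$$\Gamma_V(i,j\mid A)=\mathbb E\Big[V_i^-V_j^-\prod_{l\in A}V_l^+\Big].$$

**Theorem 3.1 (Identification).**

(a) *For any law of $X$ and any rates,*
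$$\Gamma_Y(i,j\mid A)=\Gamma_X(i,j\mid A)\prod_{l\in A\cup\{i,j\}}\mu_l,$$
$$\Gamma_X(i,j\mid A)=\frac12\sum_{x\in\{\pm1\}^A}\chi_A(x)\,\mathbb P(X_A=x)^2\,\mathrm{Cov}(X_i,X_j\mid X_A=x).\tag{1}$$

(b) *For every $P_0$ and Lebesgue-almost every $\theta$, the following holds for all $i,j,A$ and all $\mu_l>0$:*
$$X_i\perp X_j\mid X_A\iff\Gamma_Y(i,j\mid A)=0.$$

(c) *If $X_i\perp X_j\mid X_A$ and $v\in A$, then*
$$\mu_v^2\,\Gamma_Y(i,j\mid A\setminus v)=-\mathbb E\Big[Y_i^-Y_j^-\,Y_vY_v'\prod_{l\in A\setminus v}Y_l^+\Big].$$

The proof is in Appendix B. Taking $A=[n]\setminus\{i,j\}$ in (b) identifies $G$, whatever its degrees. Part (c) then gives the rate of any vertex that a conditional independence relation cannot do without.

**Example 3.2 (A leaf and its parent).** Consider an Ising chain $1-2-3$, with coupling $J$ on the edge $23$ and field $h$ at vertex 3. Then $\Gamma_X(1,3\mid2)=0$, whereas (1) gives
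$$\Gamma_X(1,2\mid3)=\tfrac14\mathrm{Cov}(X_1,X_2)\,\big(\tanh(h+J)+\tanh(h-J)\big).$$
If $h\ne0$, no choice of flip rates can make vertex 3 the center.

### 3.2 Confidence Regions for Neighborhoods

Thresholding $\Gamma_Y$ directly wastes samples. For instance, adding an irrelevant and nearly unbiased variable to $A$ makes the statistic nearly zero. We therefore use a second factor,
$$Q_l(t)=(t+Y_lY_l')/2.$$
At $t=\mu_l^2$, its mean given $(X,X')$ is $\mu_l^2\mathbf 1\{X_l=X_l'\}$.

Put $k=(d+1)^2$ and $k_0=(d+1)(d+2)$. For a candidate neighborhood $B\not\ni i$, let $\mathcal G_{i,B}$ consist of the monomials $\chi_S(Y)\chi_{S'}(Y')$ such that $S\cup S'$ avoids $B\cup\{i\}$ and has at most $k$ elements. For $t\in[\mu^2,1]^B$, define the loss
$$L_i(B,t)=\max_{T\subseteq B}\ \max_{g\in\mathcal G_{i,B}}\Big|\mathbb E\Big[g\;Y_i^-\prod_{l\in B\setminus T}Y_l^+\prod_{l\in T}Q_l(t_l)\Big]\Big|.\tag{2}$$
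Let $\hat L_i$ be the same quantity with $Y,Y'$ drawn independently from the empirical distribution. Set
$$\eta=\sqrt{32\log(2mn^{k_0})/m},$$
and let $\mathcal T$ be a grid in $[\mu^2,1]$ that comes within $\eta/d$ of every point. The confidence region is
$$\mathrm{CR}_i=\{(B,t):\ |B|\le d,\ t\in\mathcal T^B,\ \hat L_i(B,t)\le\eta\}.$$

### 3.3 Graph Selection

**Algorithm 1 (`TWIN`).**

1. For each $i$, let $\hat N(i)$ be a smallest set $B$ that occurs in $\mathrm{CR}_i$.
2. Let $\hat G$ join $i$ and $j$ when $j\in\hat N(i)$ and $i\in\hat N(j)$.
3. For each non-simplicial vertex $v$ of $\hat G$, choose $\hat t_v$ such that every neighbor $i$ has some $(\hat N(i),t)\in\mathrm{CR}_i$ with $t_v=\hat t_v$. Set $\hat\mu_v=\sqrt{\hat t_v}$. For simplicial $v$, set $\hat\mu_v=1$.
4. Divide each empirical moment $\hat{\mathbb E}\chi_S(Y)$ by $\prod_{l\in S}\hat\mu_l$, and fit an MRF $\hat P$ on $\hat G$ by formula (6).

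A step with no admissible answer returns an arbitrary one. Exhaustive search takes time $(nm)^{O(d^2)}$.

## 4 Theoretical Results

Our first assumption is of the kind already needed without noise. Since $\lambda$ is any constant, it allows low temperatures.

**Assumption 4.1 (Bounded and non-degenerate interactions).** The graph has maximum degree at most $d$, and $|\ell_i(x)|\le\lambda$ for all $i,x$. Every edge $ij$ has a configuration $x$ with $I_{ij}(x)\ge\alpha$, where $0<\alpha\le1$.

The second assumption is not needed for recovering the graph.

**Assumption 4.2 (Active wedges).** Every non-simplicial vertex $v$ has non-adjacent neighbors $i,j$ and a configuration $x$ with $I_{iv}(x),I_{jv}(x)\ge\alpha$.

For Ising models, $I_{ij}$ is constant in $x$, so Assumption 4.2 follows from Assumption 4.1.

**Theorem 4.3 (Learning on arbitrary graphs).** *Consider the smoothed model under Assumption 4.1. Probabilities are over $\theta$ and the samples.*

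(a) *If $\eta\le1$, each vertex satisfies $\mathbb P(\hat N(i)\ne N(i))\le C\eta\log^d(e/\eta)$. In particular, $\hat G=G$ with probability at least $1-\delta$ when*
$$m\ge C\,(n/\delta)^2\log^{2d+1}(n/\delta).$$

(b) *Suppose also that Assumption 4.2 holds and $m\ge C(n/\varepsilon\delta)^2\log^{2d+1}(n/\varepsilon\delta)$. With probability at least $1-\delta$, we have $\hat G=G$ and $|\hat\mu_v-\mu_v|\le\varepsilon$ for every non-simplicial $v$. On the same event, $\hat P$ followed by flips with parameters $\hat\mu$ is within total variation distance $Cn\varepsilon$ of the law of $Y$.*

By (a), $O(\log n)$ samples already recover 99% of the neighborhoods in expectation. The quadratic cost comes from the few vertices whose fields land near an ambiguous value. No algorithm avoids this cost.

**Theorem 4.4 (Lower bound).** *Let $d\ge2$, $\lambda\ge1$, $\mu\le0.4$ and $\alpha,\sigma\in(0,1]$. Any algorithm that outputs $G$ with probability at least $1-\delta$ on every smoothed instance satisfying Assumption 4.1 needs*
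$$m\ge\big(\lfloor n/3\rfloor/(32\delta)\big)^2.$$

Smoothing is used only to prevent cancellation in (1). When the model rules out cancellation, we obtain a worst-case guarantee.

**Corollary 4.5 (Ferromagnets).** *Let $\theta=0$, and let $P_0(x)\propto\exp(\sum_{ij\in G}J_{ij}x_ix_j+\sum_ih_ix_i)$ satisfy Assumption 4.1, with all $J_{ij},h_i\ge\alpha$. If $m\ge C\log n$, then $\hat G=G$ with probability at least $1-1/m$.*

### 4.1 Case Study: Bayesian Networks

Now let $X$ follow a Bayesian network on an unknown directed acyclic graph of in-degree at most $d$. Out-degrees are unrestricted. We call the network *smoothed* if its table entries $\mathbb P(X_v=1\mid x_{\mathrm{pa}(v)})$ are drawn independently from densities on $[0,1]$ bounded by $1/\sigma$. The noise is as in Section 2.2.

We use $\Gamma$ in the rules of the PC algorithm (Spirtes et al., 2000).

1. For each pair $i,j$, look for a set $A_{ij}$ of size at most $d$ with $|\hat\Gamma_Y(i,j\mid A_{ij})|\le\eta$. Join $i$ and $j$ if there is none.
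2. For each path $i-v-j$ with $i,j$ non-adjacent, declare a collider $i\to v\leftarrow j$ exactly when $v\notin A_{ij}$.

**Theorem 4.6 (Causal discovery under unknown misclassification).** *For every smoothed network, if $m\ge C(n^{d+3}/\delta)^7$, this procedure returns the true skeleton and unshielded colliders with probability at least $1-\delta$. It runs in time $m\,n^{O(d)}$.*

The skeleton and unshielded colliders determine the Markov equivalence class (Verma and Pearl, 1990). The procedure thus recovers all the graphical information that clean observational data would provide. We have not optimized the exponent.

## 5 Proof Sketches

Theorem 4.3 rests on three lemmas, which are proved in Appendix C.

For $U\subseteq[n]$ and $z\in\{\pm1\}^n$, let $\Gamma^{U,z}$ be the statistic $\Gamma$ for the law of $X_U$ given $X_{U^c}=z_{U^c}$. Define the *margin* of vertex $i$ by
$$\gamma_i=\min_{j\in N(i)}\ \min_U\ \max_z\ \big|\Gamma^{U,z}(i,j\mid U\setminus\{i,j\})\big|,$$
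where $U$ ranges over connected sets of size at most $d+2$ that contain $i$ and $j$. Set $\gamma_i=1$ if $i$ is isolated. For non-simplicial $v$, define
$$\gamma_v'=\max_{i,j}\ \max_z\ \big|\Gamma^{N[i]\cup\{j\},z}(i,j\mid N(i)\setminus v)\big|,$$
where $i,j$ range over distinct non-adjacent neighbors of $v$. The margins depend on $\theta$ but not on the noise.

Let $t_l^\circ$ be a point of $\mathcal T$ nearest to $\mu_l^2$. Let $\mathcal E$ be the event that $|\hat{\mathbb E}\chi_S(Y)-\mathbb E\chi_S(Y)|\le\eta/4$ for all $|S|\le k_0$.

**Lemma 5.1 (Validity).** *For fixed $\theta$ and rates, $\mathbb P(\mathcal E)\ge1-1/m$. On $\mathcal E$, each $\mathrm{CR}_i$ contains $(N(i),t^\circ_{N(i)})$, and all its elements satisfy $L_i(B,t)\le2\eta$.*

**Lemma 5.2 (Localization).** *Suppose Assumption 4.1 holds and $\|\theta\|_\infty\le1$. There is a constant $c_1>0$ with the following properties.*

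(a) *If $|B|\le d$ and $N(i)\not\subseteq B$, then $L_i(B,t)\ge c_1\gamma_i$ for all $t$.*

(b) *Every non-simplicial $v$ has a neighbor $i$ such that $L_i(N(i),t)\ge c_1\gamma_v'\,|t_v-\mu_v^2|$ for all $t$.*

**Lemma 5.3 (Smoothed margins).** *Under Assumption 4.1, $\mathbb P(\gamma_i\le u)\le Cu\log^d(e/u)$ for $0<u\le1$. Under both assumptions, the same bound holds for $\gamma_v'$.*

Suppose $\mathcal E$ holds and $\gamma_i>2\eta/c_1$. By the first two lemmas, $N(i)$ occurs in $\mathrm{CR}_i$, and every set occurring there contains $N(i)$. Hence $\hat N(i)=N(i)$, which shows
$$\mathbb P(\hat N(i)\ne N(i))\le1/m+\mathbb P(\gamma_i\le2\eta/c_1).\tag{3}$$
Lemma 5.3 bounds the last term. Appendix D completes the proof and treats the other results of Section 4.

## 6 Conclusion

Unknown symmetric flips leave the conditional independence structure of binary data intact for almost every field, and two replicas suffice to read it off. This yields exact structure learning for smoothed MRFs on all bounded-degree graphs, with nearly optimal sample complexity, and for smoothed Bayesian networks. Two questions remain open: a running time whose exponent does not depend on $d$, and sharp sample bounds for larger alphabets.

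## A Further Discussions

### A.1 The Roles of Smoothing and Symmetry

Consider the following gadget on $\{1,2,3\}$. One of the vertices 2 and 3 is the *hub*, and the other is the *tip*. The clean model is the Ising chain $1-\text{hub}-\text{tip}$ with both couplings $1/2$. The hub is observed with parameter $\tanh(1/2)>0.4$, and the other two vertices are observed exactly.

If the tip has zero field, then $Y_2$ and $Y_3$ are conditionally independent copies of $X_{\rm hub}$ through the same channel. Both choices of hub give the same law of $Y$. Exact recovery on all graphs is therefore impossible without smoothing.

Now allow asymmetric channels and any fields. Place the variable $X_{\rm hub}$ at the tip's coordinate and $Y_{\rm hub}$ at the hub's coordinate. This gives a clean chain centered at the tip, from which $Y$ arises through one binary channel at that coordinate. With asymmetric channels, smoothing does not restore identifiability.

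### A.2 Larger Alphabets

Let $X\in[q]^n$ have law $P(x)\propto P_0(x)\prod_lw_l(x_l)$, with $P_0>0$. Suppose $X_l$ is kept with probability $\mu_l>0$ and is otherwise replaced by a uniform symbol. The true model still has the most conditional independences among all explanations of the data.

**Proposition A.1.** *For almost every positive $w$, the following holds. If another distribution $P'$, with its own positive rates, gives the same noisy law, then every relation $X_i\perp X_j\mid X_A$ of $P'$ also holds under $P$.*

*Proof.* Fix $i,j,A$ and the weights outside $A$. Let $M_x$ be the $q\times q$ matrix $P(X_i=\cdot,X_j=\cdot,X_A=x)$ at $w_A\equiv1$. Suppose the relation fails under $P$, so that some $M_{x^*}$ has rank at least two.

The law $P'$ is obtained from $P$ by applying, at each site, an invertible matrix $a_lI+b_l\mathbf 1\mathbf 1^\top$ with unit column sums. If the relation holds under $P'$, then for every $y\in[q]^A$ the matrix
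$$\sum_xM_x\prod_{l\in A}w_l(x_l)\big(a_l\mathbf 1\{x_l=y_l\}+b_l\big)$$
has rank at most one. Its $2\times2$ minors are homogeneous in each pair $(a_l,b_l)$. By the main theorem of elimination theory, projection along $(\mathbb{CP}^1)^A$ preserves algebraic sets. So the complex $w_A$ for which all these minors have a common zero form an algebraic set.

This set omits the point $w_l(\cdot)=\mathbf 1\{\cdot=x_l^*\}$. Indeed, one of $a_l+b_l$ and $b_l$ is nonzero, so at that point some $y$ gives a nonzero multiple of $M_{x^*}$. The set is therefore proper, and its real points have measure zero. Fubini's theorem and a finite union finish the proof. ∎

## B Proof of Theorem 3.1

(a) Given $(X,X')$, the pairs $(Y_l,Y_l')$ are independent across sites, and $\mathbb E[Y_l^\pm\mid X,X']=\mu_lX_l^\pm$. This gives the first identity. Next,
$$\prod_{l\in A}X_l^+=\sum_x\chi_A(x)\,\mathbf 1\{X_A=X_A'=x\}.$$
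Given $X_A=X_A'=x$, the replicas are independent and identically distributed. Hence the conditional mean of $X_i^-X_j^-$ is half the conditional covariance, which proves (1).

(b) Two binary variables are independent exactly when they are uncorrelated, so the forward implication follows from (1).

For the converse, fix $\theta$ outside $A$, and let $P_1$ be the law at $\theta_A=0$. The conditional covariances do not depend on $\theta_A$. With $Z=\mathbb E_{P_1}e^{\theta_A\cdot X_A}$,
$$\Gamma_X(i,j\mid A)=\frac1{2Z^2}\sum_xe^{2\theta_A\cdot x}\,\chi_A(x)\,P_1(X_A=x)^2\,\mathrm{Cov}(X_i,X_j\mid X_A=x).\tag{4}$$
The exponentials are linearly independent. If some covariance is nonzero, the sum is a nonzero analytic function of $\theta_A$, so it vanishes only on a null set. Apply Fubini's theorem and take the union over $(i,j,A)$.

(c) Replace $Y_v^+$ by $Q_v(\mu_v^2)$ in the definition of $\Gamma_Y(i,j\mid A)$. The conditional mean of this factor also vanishes unless $X_v=X_v'$. As in (a), the moment is a combination of covariances conditional on $X_A$, and so it is zero. Expanding $Q_v$ gives the claim. ∎

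## C Proof of Lemmas in Section 5

Let $p=1/(1+e^{2\lambda+2})$. When $\|\theta\|_\infty\le1$, each variable takes each value with probability at least $p$, conditionally on any set of the others.

### C.1 Proof of Lemma 5.1

By Hoeffding's inequality, each moment deviates by more than $\eta/4$ with probability at most $2e^{-m\eta^2/32}$. There are at most $n^{k_0}$ nonempty sets $S$, so $\mathbb P(\mathcal E)\ge1-1/m$.

Each integrand in (2) is a combination of monomials $\chi_S(Y)\chi_{S'}(Y')$ with $|S|,|S'|\le k_0$. The absolute values of its coefficients sum to at most one. The mean of each monomial is a product of two moments, so $|\hat L_i-L_i|\le\eta/2$ on $\mathcal E$. This proves the claim about all elements of $\mathrm{CR}_i$.

Now take $B=N(i)$ and $t_l=\mu_l^2$, and average over the noise. The integrand becomes $X_i^-$ times a function of $(X_{-i},X_{-i}')$ that vanishes unless $X_{N(i)}=X'_{N(i)}$. On that event, $X_i$ and $X_i'$ have the same conditional mean given $(X_{-i},X'_{-i})$. The loss is therefore zero.

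The loss is $\frac12$-Lipschitz in each $t_l$. Hence $L_i(N(i),t^\circ_{N(i)})\le\eta/2$, and the empirical loss is at most $\eta$. ∎

### C.2 Proof of Lemma 5.2

(a) Pick $j\in N(i)\setminus B$ and let $R=B\cup\{i,j\}$. Let $U$ be the component of $i$ in the subgraph induced by $R$. It contains $j$ and has at most $d+2$ vertices. Put $K=U\setminus\{i,j\}$ and $T=R\setminus U$, so that $B$ is the disjoint union of $K$ and $T$.

For $z\in\{\pm1\}^n$, define
$$g_z=Y_j^-\prod_{l\in\partial R}\frac{\mu_l+z_lY_l}2\cdot\frac{\mu_l+z_lY_l'}2 .$$
Since $|\partial R|+1\le k$, this is a combination of elements of $\mathcal G_{i,B}$ whose coefficients have total absolute value at most one. Using $g_z$ in place of $g$ in (2) therefore gives a moment of absolute value at most $L_i(B,t)$.

We compute this moment. First, $\mathbb E[(\mu_l+z_lY_l)/2\mid X]=\mu_l\mathbf 1\{X_l=z_l\}$. Second, $\partial U\subseteq\partial R$. So given $X_{\partial R}=z_{\partial R}$, the vector $X_U$ is independent of $X_T$ and has the law that defines $\Gamma^{U,z}$. The moment equals
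$$\prod_{l\in U}\mu_l\prod_{l\in\partial R}\mu_l^2\cdot\mathbb P(X_{\partial R}=z_{\partial R})^2\cdot\Gamma^{U,z}(i,j\mid K)\cdot F,\tag{5}$$
where $F=\mathbb E\big[\prod_{l\in T}Q_l(t_l)\mid X_{\partial R}=X'_{\partial R}=z_{\partial R}\big]$.

The factor $F$ cannot be small, whatever the values $t_l$. Let $\phi_{l,\tau}(y)=(\sqrt{t_l}+\tau y)/2$ for $\tau=\pm1$. Then
$$Q_l(t_l)=\sum_\tau\phi_{l,\tau}(Y_l)\phi_{l,\tau}(Y_l'),\qquad\sum_\tau\phi_{l,\tau}=\sqrt{t_l}.$$
By independence of the replicas and the Cauchy–Schwarz inequality,
$$F=\sum_{\tau\in\{\pm1\}^T}\mathbb E\Big[\prod_{l\in T}\phi_{l,\tau_l}(Y_l)\,\Big|\,X_{\partial R}=z_{\partial R}\Big]^2\ge2^{-|T|}\prod_{l\in T}t_l\ge(\mu^2/2)^d.$$
Maximizing the absolute value of (5) over $z$ proves (a), with $c_1=\mu^{d+2}(\mu p)^{2k}(\mu^2/2)^d$.

(b) Let $i,j,z$ attain $\gamma_v'$. Take $B=N(i)$, $R=N[i]\cup\{j\}$ and $T=\{v\}$, and use $g_z$ as above. The moment is affine in $t_v$ and does not involve the other coordinates of $t$. By the proof of Lemma 5.1, it vanishes at $t_v=\mu_v^2$. It therefore equals
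$$\frac{t_v-\mu_v^2}2\ \mathbb E\Big[g_z\,Y_i^-\prod_{l\in N(i)\setminus v}Y_l^+\Big].$$
Averaging over the noise as in (5), the last expectation has absolute value at least $\mu^{d+2}(\mu p)^{2k}\gamma_v'$. Since $1/2\ge(\mu^2/2)^d$, the claim follows. ∎

### C.3 Proof of Lemma 5.3

Fix $j$ and $U$ in the definition of $\gamma_i$, and let $K=U\setminus\{i,j\}$. Choose $z$, independently of $\theta$, with $I_{ij}(z)\ge\alpha$.

The conditional mean of $X_i$ given all other variables is $\tanh(\theta_i+\ell_i)$. The derivative of $\tanh$ on $[-\lambda-1,\lambda+1]$ is at least $2p$. So when the variables other than $X_i,X_j$ are fixed to $z$, the regression slope of $X_i$ on $X_j$ has absolute value at least $\alpha p$. The conditional variance of $X_j$ is at least $2p$. Hence their conditional covariance has absolute value at least $2\alpha p^2$.

Condition on $\theta$ outside $K$, and apply (4) to the conditional law of $X_U$. With $w_l=e^{4\theta_l}$, we have
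$$e^{2\theta_K\cdot x}=e^{-2\sum_{l\in K}\theta_l}\prod_{l:\,x_l=1}w_l,\qquad Z\le e^d.$$
It follows that
$$|\Gamma^{U,z}(i,j\mid K)|\ge\tfrac12e^{-4d}|f(w_K)|,$$
where $f$ is multi-affine in at most $d$ variables. The coefficient of $f$ indexed by $x=z_K$ has absolute value at least $2\alpha p^{2d+2}$.

The $w_l$ are independent, lie in $[0,e^4]$, and have densities at most $e^4/(8\sigma)$. Lemma E.1 with $r=1$ gives
$$\mathbb P\big(|\Gamma^{U,z}(i,j\mid K)|\le u\big)\le Cu\log^d(e/u).$$
The number of pairs $(j,U)$ is bounded in terms of $d$, so a union bound proves the first claim.

For $\gamma_v'$, take $i,j,z$ from Assumption 4.2, and let $U=N[i]\cup\{j\}$ and $K=N(i)\setminus v$. With the variables outside $\{i,v,j\}$ fixed to $z$, the triple $X_i,X_v,X_j$ is a Markov chain. The covariance of its ends is the variance of $X_v$ times the two regression slopes on $X_v$. Its absolute value is thus at least $2\alpha^2p^3$. The rest of the argument is unchanged. ∎

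## D Proofs for Section 4

### D.1 Proof of Theorem 4.3

(a) The first bound follows from (3), Lemma 5.3 and $1/m\le\eta$. Summing over the vertices gives a failure probability of at most
$$Cn\sqrt{\log(nm)/m}\,\log^dm.$$
This is at most $\delta$ for the stated sample size.

(b) Let $u=c\delta/(n\log^d(n/\delta))$ with $c$ small. By Lemmas 5.1 and 5.3, with probability at least $1-\delta$, the event $\mathcal E$ holds and all margins exceed $u$. The sample size ensures $2\eta\le c_1\mu\varepsilon u$. In particular, $\hat G=G$.

Step 3 has an admissible choice, namely $t_v^\circ$. By Lemma 5.2(b), every admissible choice satisfies
$$|\hat t_v-\mu_v^2|\le2\eta/(c_1u)\le\mu\varepsilon.$$
Hence $|\hat\mu_v-\mu_v|\le\varepsilon$.

Define $W_v=Y_v$ for simplicial $v$, and $W_v=X_v$ otherwise. Absorbing the noise one simplicial vertex at a time, as in Section 2.3, shows that $W$ is a positive MRF on $G$. Each of its marginal probabilities on a set $N[i]$ is at least $p^{d+1}$, because it is an average of such probabilities for $X$.

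Let $x^T$ equal $-1$ on $T$ and $+1$ elsewhere. For each nonempty clique $S$, choose $i\in S$ and set
$$\psi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log\mathbb P\big(W_{N[i]}=x^T_{N[i]}\big).\tag{6}$$
These are the Möbius coefficients of the full log-density. To see this, pair $T$ with $T\cup\{i\}$: the resulting probability ratio is the same for the full law and for its marginal on $N[i]$. Non-cliques have coefficient zero, so
$$\mathbb P(W=x)\propto\exp\Big(\sum_S\psi_S\prod_{l\in S}\mathbf 1\{x_l=-1\}\Big).$$

The corrected moments in Step 4 estimate all moments of $W_{N[i]}$ within $C\varepsilon$. Fourier inversion then estimates its probabilities within $C\varepsilon$. We may assume $\varepsilon\le c$, since otherwise the total variation bound is trivial. Formula (6) thus estimates each $\psi_S$ within $C\varepsilon$, and these estimates define $\hat P$.

There are at most $n2^d$ nonempty cliques. The unnormalized log-densities therefore differ by at most $Cn\varepsilon$ everywhere, so $\hat P$ is within total variation distance $Cn\varepsilon$ of the law of $W$. Coupling the flips at the non-simplicial vertices adds at most $n\varepsilon$. ∎

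### D.2 Proof of Theorem 4.4

Take $\lfloor n/3\rfloor$ disjoint copies of the gadget in Appendix A.1, with zero fields before smoothing. Leave any remaining vertices isolated. These instances satisfy Assumption 4.1.

Choose each hub uniformly and independently. For each gadget, reveal $(\theta_1,\theta_{\rm hub},\theta_{\rm tip})$ to the learner. This triple is independent of which vertex is the hub.

Let $s=\sigma/(4\sqrt m)$. The event $|\theta_{\rm tip}|\le s$ has probability $1/(4\sqrt m)$. On this event, both candidate laws of one noisy sample are within pointwise factors $e^{\pm2s}$ of their common law at $\theta_{\rm tip}=0$. Their log-likelihood ratio thus lies in $[-4s,4s]$.

Hoeffding's lemma bounds their Kullback–Leibler divergence by $8s^2$, and hence by $1/2$ for $m$ samples. By Pinsker's inequality, the hub is misidentified with conditional probability at least $1/4$.

The gadgets are independent, so the optimal probability of identifying all hubs is the product of the individual optimal probabilities. Therefore
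$$1-\delta\le\big(1-1/(16\sqrt m)\big)^{\lfloor n/3\rfloor}.$$
Taking logarithms and using $-\log(1-\delta)\le2\delta$ proves the theorem. ∎

### D.3 Proof of Corollary 4.5

By Lemmas 5.1 and 5.2, it suffices to show that $\gamma_i\ge c$ for all $i$. Fix $j$ and $U$, let $K=U\setminus\{i,j\}$, and take $z\equiv1$. The conditional law on $U$ is a ferromagnet with fields $\tilde h_l\ge\alpha$.

We use the expansion of Ginibre (1970). Relative to the uniform measure, the two replicas have weight
$$\exp\Big(2\sum_{ab}J_{ab}(X_a^+X_b^++X_a^-X_b^-)+2\sum_l\tilde h_lX_l^+\Big),$$
with normalizing constant at most $e^{2\lambda|U|}$. Every monomial in the variables $X_l^\pm$ has a nonnegative uniform mean.

Expand the exponential and keep only the term $2J_{ij}X_i^-X_j^-\prod_{l\in K}2\tilde h_lX_l^+$. This gives
$$\Gamma^{U,z}(i,j\mid K)\ge e^{-2\lambda|U|}\,(2\alpha)^{|U|-1}\,2^{-|U|}\ge c.\qquad∎$$

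### D.4 Proof of Theorem 4.6

We use the adjacency and orientation conditions of Ramsey et al. (2006). Call a triple $(i,j,A)$ with $|A|\le d$ *critical* in each of the following cases.

1. The vertices $i,j$ are adjacent.
2. They are non-adjacent, and there is a non-collider path $i-v-j$ with $v\notin A$.
3. They are non-adjacent, and there is a collider $i\to v\leftarrow j$ with $v\in A$.

There are at most $n^{d+3}$ critical triples.

Fix one, and condition on the tables of all vertices outside $A\cup\{i,j,v\}$, omitting $v$ in case 1. The joint law is affine in each table entry. Thus $\Gamma_X(i,j\mid A)$ is a polynomial in at most $(d+3)2^d$ remaining entries, of degree at most two in each.

Evaluate this polynomial at the following tables. Make every variable in $A$ identically $+1$, except for $v$ in case 3.

- In cases 1 and 2, make the source of the edge or path a fair coin that ignores its parents, and copy it along the path. The value is $\mathbb E(X_i^-)^2=1/2$.
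- In case 3, make $X_i,X_j$ independent fair coins and set $X_v=X_iX_j$. The value is $\mathbb P(X_i\ne X_i',X_j\ne X_j')=1/4$.

These values do not depend on the tables we conditioned on. The polynomial is therefore at least $1/4$ at some point of the unit cube, so one of its coefficients has absolute value at least $c$. Lemma E.1 with $r=2$ gives
$$\mathbb P(|\Gamma_X(i,j\mid A)|\le u)\le Cu^{1/3}.$$

Take $u=2\eta/\mu^{d+2}$. By Theorem 3.1(a), outside an event of probability at most $1/m+Cn^{d+3}\eta^{1/3}\le\delta$, the event $\mathcal E$ holds and every critical triple has $|\Gamma_Y|>2\eta$.

On $\mathcal E$, we have $|\hat\Gamma_Y-\Gamma_Y|\le\eta/2$, so no critical triple passes the test. Any non-adjacent pair is conditionally independent given the parents of its later member in a topological order. That set has size at most $d$ and passes the test. Case 1 now shows that the skeleton is correct, and cases 2 and 3 show that the collider rule is correct. ∎

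## E Auxiliary Lemmas

The following small-ball estimate is of a standard type. We include a proof.

**Lemma E.1.** *Let $W_1,\dots,W_b$ be independent variables in $[0,R]$ with densities at most $\rho$. Let $f$ be a polynomial of degree at most $r$ in each variable, whose largest absolute coefficient is $M>0$. For $0<u\le1$,*
$$\mathbb P(|f(W)|\le uM)\le C'u^{1/r}\log^b(e/u),$$
*where $C'$ depends only on $b,r,R,\rho$.*

*Proof.* First let $b=1$, and suppose the set $\{w\in[0,R]:|f(w)|\le uM\}$ has length $\omega>0$. It contains $r+1$ points at mutual distances at least $\omega/(r+1)$. Lagrange interpolation at these points gives
$$M\le(r+1)^{r+1}(1+R)^r\,uM\,\omega^{-r}.$$
The probability is therefore at most $\kappa u^{1/r}$ for all $u>0$, where $\kappa=\kappa(r,R,\rho)\ge1$.

In general, let $M_l$ be the largest absolute coefficient after substituting $W_1,\dots,W_l$. Thus $M_0=M$ and $M_b=|f(W)|$. Before substituting $W_l$, some monomial in the later variables is multiplied by a univariate polynomial in $W_l$ whose largest absolute coefficient is $M_{l-1}$. By the case $b=1$, the variable $V_l=\kappa(M_l/M_{l-1})^{1/r}$ satisfies
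$$\mathbb P(V_l\le y\mid W_1,\dots,W_{l-1})\le y.$$
Hence the conditional mean of $V_l^{-s}$ is at most $1/(1-s)$ for $0\le s<1$. Markov's inequality applied to $\prod_lV_l^{-s}$ gives
$$\mathbb P(M_b\le uM)\le(\kappa^bu^{1/r})^s(1-s)^{-b}.$$
Choosing $1-s=1/\log(e/u)$ completes the proof. ∎
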